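\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\yes}{\mathsf{y}}
\newcommand{\no}{\mathsf{n}}

\title{\LARGE\bf Active Diagnosis of Discrete-Event Systems with Output Fairness and Sparse Outages of Unknown Length:\\ Decidable for One Channel, Undecidable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active fault diagnosis of discrete-event systems whose non-deterministic observations satisfy output fairness, and in which some readings travel over lossy channels. Each reading that arrives identifies its channel. The outages of a channel are eventually far apart, and their lengths are bounded by an unknown constant. A single supervisor and diagnoser, possibly with infinite memory, must work for every value of this constant. We prove that the existence of such a pair is undecidable, already for two channels and one fair output. Both numbers are minimal: the problem is decidable for one channel with any set of fair outputs, and for any number of channels without fair outputs. In contrast, the existence of a finite-state pair is decidable in all cases. The reduction also shows that Church's synthesis problem is undecidable for the $\omega BS$-regular languages of Boja\'nczyk and Colcombet.
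\end{abstract}

\section{Introduction}

The controller of a production line, a vehicle or a power network has to recognize faults from sensor readings. These readings are noisy, and many of them cross communication links that go down from time to time. A designer can usually assume that outages are rare and that a link is repaired in bounded time. The value of the bound is much harder to obtain.

For discrete-event systems (DES), the ability to detect every fault was formalized as diagnosability in \cite{sampath95}. When a plant lacks this property, a supervisor may still be able to steer it so that its faults become visible. This is the \emph{active diagnosis} problem \cite{sampath98}. For reliable sensors it is decidable, and optimal constructions are known \cite{haar17}.

Unreliable sensors have been modeled by intermittent loss of observations \cite{carvalho12} and by non-deterministic output functions \cite{takai12}. Both models allow a sensor to stay silent forever. To exclude this, \cite{oliveira20} bounds the number of consecutive losses by a given integer $K$. Dong, Gao, Yin and Li \cite{dong22} pointed out that such a bound is seldom known. They proposed \emph{output fairness} instead: a transition that fires infinitely often produces each of its fair outputs infinitely often. The framework of \cite{dong22b} covers both assumptions, as well as given minimum dwell times of sensor modes.

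These works either fix the timing constants or drop them. We keep them as unknowns. We ask for one supervisor and one diagnoser that tolerate outages of any length $K$, provided that the outages are sufficiently far apart. Unlike the assumptions just described, this one is not $\omega$-regular.

Related assumptions have been studied outside DES. Fairness with an unknown bound is called finitary fairness in \cite{alur98}, and controllers that survive separated bursts of errors are synthesized under full observation in \cite{ehlers14}. Conditions that require some quantities to be bounded and others to tend to infinity are captured by the $\omega BS$-regular languages, which have decidable emptiness \cite{bc17}. Games are decidable for several kinds of boundedness conditions \cite{kpv09,fz14}, including all conditions definable in weak monadic second-order logic with the unbounding quantifier \cite{boj14}. The full logic is undecidable \cite{bpt16}. That proof alternates set quantifiers over a complete infinite word, so it does not apply to players who see each other's moves. To our knowledge, the decidability of games with $\omega BS$-regular winning conditions has not been settled.

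In this paper, we determine for which numbers of channels and fair outputs the active diagnosis problem is decidable. Throughout, a received reading identifies its channel.
\begin{itemize}
\item With two channels and one fair output, the existence of a solution with unrestricted memory is undecidable (Theorem~\ref{thm:und}). The proof also shows that $\omega BS$-regular games are undecidable (Corollary~\ref{cor:bs}).
\item The problem is decidable without fair outputs (Theorem~\ref{thm:nofair}), and with at most one channel (Theorem~\ref{thm:one}).
\item The existence of a finite-state solution is decidable for any number of channels and fair outputs (Theorem~\ref{thm:fs}).
\end{itemize}
Thus output fairness, which is harmless by itself, is what makes the problem with several channels undecidable.

Our proofs build on four earlier ideas. Comparing the dimensions of vectors through their asymptotic behavior comes from \cite{bpt16}. That a lossy computation in bounded space is eventually exact is used as in \cite{mayr03}. The decision procedures use markers in the manner of the alternating-color technique \cite{kpv09}. The one-channel procedure also lets a player announce the cheapest runs of an automaton, as in \cite{boj15}.

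\section{Preliminary}

\subsection{System Model}

A plant is a deterministic finite automaton $G=(Q,\Sigma,f,q_0)$ with a partial transition function $f$, in which every state has an outgoing transition. The sets of fault events and of controllable events are $\Sigma_F$ and $\Sigma_c$. A string is \emph{faulty} if it contains a fault event and \emph{normal} otherwise. A \emph{factor} of a string is a contiguous part of it. ``Almost all'' means all but finitely many.

\subsection{Non-Deterministic Observations}

We use the observation model of \cite{takai12,dong22}. An output function $\mathcal O$ assigns to each transition $(q,\sigma)$ a nonempty subset of $\Delta\cup\{\varepsilon\}$, where $\Delta$ is a finite nonempty set of symbols. An \emph{extended string} is a finite or infinite sequence
\[
s=(q_0,\sigma_0,\delta_0)(q_1,\sigma_1,\delta_1)\cdots
\]
with $q_{k+1}=f(q_k,\sigma_k)$ and $\delta_k\in\mathcal O(q_k,\sigma_k)$. Its \emph{observation} is $\Theta_\Delta(s)=\delta_0\delta_1\cdots$. From now on, strings of the plant are extended strings.

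A set $\Delta'\subseteq\Delta\cup\{\varepsilon\}$ of \emph{fair outputs} is given. Following \cite{dong22}, an infinite string is \emph{fair} if, for every transition $(q,\sigma)$ that it fires infinitely often and every $\delta\in\Delta'\cap\mathcal O(q,\sigma)$, it contains $(q,\sigma,\delta)$ infinitely often.

\subsection{Supervisors, Diagnosers and Games}

Let $\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\}$. A \emph{supervisor} is a map $S:\Delta^*\to\Gamma$, and a \emph{diagnoser} is a map $D:\Delta^*\to\{0,1\}$, where $1$ is an alarm. A string is \emph{closed-loop} if each of its events belongs to $S(\alpha)$, where $\alpha$ is the observation made before that event. The pair $(S,D)$ is \emph{finite-state} if a finite automaton reading the observation computes both maps.

We consider infinite games in which two players, Eve and Adam, move in turn and see all earlier moves. The B\"uchi--Landweber theorem \cite{bl69} states that if the moves come from finite alphabets and the winning condition is $\omega$-regular, then one player has a finite-state winning strategy, and both the winner and such a strategy are computable.

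\section{Active Diagnosis with Sparse Outages}

\subsection{Motivating Example}

Consider the plant with initial state $1$ and transitions
\begin{gather*}
1\xrightarrow{a}2,\quad 2\xrightarrow{w}2,\quad 2\xrightarrow{g}1,\quad 2\xrightarrow{\sigma_f}3,\\
3\xrightarrow{w}3,\quad 3\xrightarrow{g}4,\quad 4\xrightarrow{a}5,\quad 5\xrightarrow{w,\,g}4.
\end{gather*}
The events $w$ and $g$ are controllable and always observed. The fault $\sigma_f$ is unobservable, the reading of $a$ may be lost, and $\Delta'=\{a\}$. Observing $wa$ proves that the fault has occurred.

Output fairness alone does not allow active diagnosis. To avoid a deadlock in state $3$, a supervisor must enable $w$ or $g$ whenever the plant is in state $2$. It therefore admits an infinite normal string without losses. If that string contains finitely many $g$, a fault after the last of them is never revealed. Otherwise, a faulty string can report $a$ exactly when the normal string does. This faulty string is fair and has the same observation.

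Now suppose that the losses of $a$ come in finite bursts, separated by at least two correct readings. A supervisor that alternates $w$ and $g$ then exposes every fault, and it needs no knowledge of the burst lengths.

\subsection{Sparse-Outage Assumption}

There are $m\ge0$ \emph{channels}, given by disjoint sets $\Sigma_1,\dots,\Sigma_m\subseteq\Sigma$. For $\sigma\in\Sigma_i$, we have $\mathcal O(q,\sigma)=\{\sigma,\varepsilon\}$ at every state, and no other event outputs the symbol $\sigma$. An occurrence of $\sigma\in\Sigma_i$ is a \emph{loss} on channel $i$ if its output is $\varepsilon$, and a \emph{delivery} otherwise. We reserve these two nouns for channel events. The output sets of the other events are arbitrary.

An \emph{outage} of channel $i$ is a maximal nonempty sequence of losses on $i$ with no delivery on $i$ between them. Its length is the number of these losses. A \emph{guard} of channel $i$ is the factor between two successive outages of $i$. Its length is the number of deliveries on $i$ that it contains.

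\begin{mydef}
An infinite string is \emph{$(K,N)$-sparse} if, on every channel, all outages have length at most $K$ and almost all guards have length at least $N$. It is \emph{sparse} if there is a $K$ such that it is $(K,N)$-sparse for every $N$.
\end{mydef}

In particular, a string with finitely many losses is sparse.

\subsection{Active Diagnosis Problem}

An \emph{instance} consists of $G$, $\Sigma_F$, $\Sigma_c$, $\mathcal O$, $\Delta'$ and the channels.

\begin{mydef}
A pair $(S,D)$ is a \emph{solution} if:
\begin{enumerate}
\item[C0)] every finite closed-loop string has a proper closed-loop extension;
\item[C1)] every infinite closed-loop string that is faulty, fair and sparse has a prefix $s$ with $D(\Theta_\Delta(s))=1$;
\item[C2)] $D(\Theta_\Delta(s))=0$ for every finite normal closed-loop string $s$.
\end{enumerate}
A solution is \emph{uniform} if for every $K$ there is an $N$ such that C1 holds with ``$(K,N)$-sparse'' in place of ``sparse''.
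\end{mydef}

Conditions C1 and C2 adapt those of \cite{dong22}, and C0 is the usual liveness requirement of active diagnosis. A uniform solution does not need the outages to become ever rarer. It needs only a fixed spacing that suits their length. All our decidability and undecidability results hold for both notions.

\section{Undecidability for Two Channels}

We first reduce a tiling problem to a game played with integers, and then implement that game by a plant.

\subsection{Gap Games}

A \emph{gap game} is given by a finite nonempty alphabet $\Lambda$ and an $\omega$-regular language $L$ over
\[
\{\yes,\no\}\times\Lambda\times\{\textsf{small},\textsf{large},\textsf{blank}\}.
\]
In round $k=1,2,\dots$, Eve chooses $\beta_k\in\{\yes,\no\}$. Adam then chooses a letter $\lambda_k\in\Lambda$ and an integer $x_k\ge0$.

A \emph{labeling} of a complete play assigns to each number $x_k$ one of the three labels, denoted $\theta_k$. The labeling
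\begin{itemize}
\item is \emph{accepted} if $(\beta_k,\lambda_k,\theta_k)_{k\ge1}\in L$;
\item is \emph{$K$-separating} if all small numbers are at most $K$ and almost all large numbers exceed $K$;
\item \emph{has a gap} if it is $K$-separating for all sufficiently large $K$.
\end{itemize}
Thus a gap means that the small numbers are bounded and that the large ones, if there are infinitely many, tend to infinity. Adam wins if some accepted labeling has a gap. Eve \emph{wins strongly} if no accepted labeling is $K$-separating for any $K$.

\subsection{From Tilings to Gap Games}

A Wang tile has a west, an east, a north and a south color. A \emph{row} is a nonempty sequence of tiles $\tau_1\cdots\tau_d$ in which the east color of $\tau_j$ is the west color of $\tau_{j+1}$, with indices modulo $d$. A finite tile set $T$ \emph{tiles a torus} if there is a periodic infinite sequence of rows of equal width in which the north color of each tile is the south color of the tile in the same column of the next row. This property is recursively enumerable, and it is undecidable \cite{gk72}.

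A finite automaton cannot tell whether two tiles are in the same column. In the next lemma, Adam identifies the columns by intervals of integers. Eve may dispute any interval, and Adam must then widen it into a gap.

\begin{mylem}\label{lem:gap}
From a tile set $T$ one can compute a gap game with the following properties.
\begin{enumerate}[(i)]
\item If $T$ tiles a torus, then Adam has a computable winning strategy.
\item Otherwise, Eve has a computable strategy that wins every play strongly.
\end{enumerate}
\end{mylem}

\begin{proof}
We may assume that adjacent tiles of a row have different south colors. Indeed, make two copies $p\in\{0,1\}$ of each tile, attach $p$ to the west, north and south colors, and attach $1-p$ to the east color. This does not affect whether a torus is tiled, since the width of a torus can be doubled.

Let $\Lambda=T\cup\{\$\}$. Round $k$ is a \emph{cell} if $\lambda_k\in T$, and this cell is \emph{challenged} if $\beta_{k+1}=\yes$. The language $L$ first requires
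\[
\lambda_1\lambda_2\cdots=\$\,\rho_1\,\$\,\rho_2\cdots
\]
for rows $\rho_1,\rho_2,\dots$. A cell $p$ \emph{matches} a cell $k$ if $p$ is in the row just before that of $k$ and the north color of $\lambda_p$ is the south color of $\lambda_k$. A \emph{check} consists of a challenged cell $k$ and a cell $p$ that matches it, labeled as follows:
\[
x_{p-1},\,x_{k-1}\ \text{are small},\qquad x_p,\,x_k\ \text{are large}.
\]
The language $L$ further requires one of two alternatives:
\begin{enumerate}[(a)]
\item finitely many cells are challenged, and all labels are blank;
\item the labeling consists of infinitely many checks, each ending before the next begins, and is blank elsewhere.
\end{enumerate}
A B\"uchi automaton can verify this while storing a bounded number of colors.

(i) Adam plays the rows of a torus tiling of width $d$. He plays the number $0$ with each $\$$. With the tile in column $j$, he plays the number of challenged cells in columns $1,\dots,j$ of all earlier rows.

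If finitely many cells are challenged, the blank labeling wins for him. Otherwise, let $j$ be the least column that is challenged infinitely often. The numbers of column $j-1$ are bounded, where column $0$ is that of $\$$. The numbers of column $j$ tend to infinity. Every cell of column $j$ after the first row is matched by the cell of column $j$ in the previous row. Infinitely many non-overlapping checks in this column therefore give an accepted labeling with a gap.

(ii) Associate with cell $k$ the set of integers
\[
I_k=\{x: x_{k-1}\le x<x_k\}.
\]
Call $p$ a \emph{parent} of $k$ if $p$ matches $k$ and $I_p\cap I_k\ne\emptyset$. Eve challenges exactly the cells that have no parent.

Suppose that some play has an accepted $K$-separating labeling. Under (b), every sufficiently late check $(p,k)$ satisfies $K\in I_p\cap I_k$. Then $k$ has a parent and was not challenged, which is impossible. So (a) holds, and from some row on every cell has a parent. In these rows all intervals are nonempty. Hence the numbers increase along each such row, and its intervals are disjoint and ordered from left to right.

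Take two successive such rows, and let $\phi(j)$ be the column of a parent of the $j$-th cell of the later row. The order of the intervals gives $\phi(j)\le\phi(j+1)$. Equality is excluded, because adjacent tiles have different south colors. So $\phi$ is strictly increasing, and the later row is no wider than the earlier one.

The widths are therefore eventually constant, and from then on $\phi$ is the identity. Some row occurs twice after that point. The rows from the first occurrence up to the second tile a torus, a contradiction.
\end{proof}

We draw one consequence before returning to plants. An $\omega BS$-automaton \cite{bc17} is a non-deterministic automaton with counters that can be incremented and reset. In an accepting run, every counter is reset infinitely often. Its values at the resets are bounded if it has type $B$, and tend to infinity if it has type $S$. The resulting languages include the $\omega$-regular ones and are effectively closed under union, intersection and projection \cite{bc17}.

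\begin{mycor}\label{cor:bs}
It is undecidable which player wins a game over finite alphabets whose winning condition is given by an $\omega BS$-automaton. This holds even under the promise that one player has a computable winning strategy.
\end{mycor}

\begin{proof}
In the game of Lemma~\ref{lem:gap}, let Adam spell each move $(\lambda,x)$ as $\lambda1^x\#$, one symbol per turn. He loses unless he completes infinitely many moves. Eve writes a bit in every turn, and only the bit just before each $\lambda$ counts.

Write a labeling on an extra track. Being accepted is an $\omega$-regular property. One $B$-counter checks the small numbers if there are infinitely many, and one $S$-counter does the same for the large numbers. The cases with finitely many are $\omega$-regular. After projecting the extra track away, Adam's winning set is $\omega BS$-regular. The claim now follows from Lemma~\ref{lem:gap}.
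\end{proof}

\subsection{From Gap Games to Plants}

Fix a gap game and a non-deterministic B\"uchi automaton for $L$ with states $z_1,\dots,z_r$ and initial state $z_1$. We may assume that it has an accepting state, and a transition for every state and letter.

The supervisor will play Eve's part, and the observation will show Adam's moves. A faulty string will carry a hidden labeling. A small number will force an outage of at least that length on one channel, and a large number will limit the length of a guard on the other. Output fairness will enforce the B\"uchi condition.

The events are as follows.
\begin{itemize}
\item The events $\yes,\no,\#,t$ and the letters of $\Lambda$ are \emph{reliable}: each always outputs its own name. Only $\yes$ and $\no$ are controllable.
\item Each of $a,b,c$ outputs its name or $\varepsilon$. We set $\Sigma_1=\{a\}$, $\Sigma_2=\{b\}$ and $\Delta'=\{c\}$.
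\item The fault $\sigma_f$ and some auxiliary branching events always output $\varepsilon$.
\end{itemize}

\emph{Normal part.} An auxiliary event leads from $q_0$ to a part that repeats \emph{rounds} of the form
\begin{equation}\label{eq:normal}
\beta\,\lambda\,\#\,(a\no)^*a\,\yes\;a^*c\;\#\,\#\;(ab)^*c\,t\,(ct)^r,
\end{equation}
with $\beta\in\{\yes,\no\}$ and $\lambda\in\Lambda$. We call the three starred factors the \emph{acknowledgment}, the \emph{number} and the \emph{padding}. A finite observation is \emph{well-formed} if some normal string of the uncontrolled plant produces it.

\emph{Faulty part.} This part has one copy for each accepting state $z_*$. In a copy, every automaton state $z$ gives two plant states joined by a transition $z^-\xrightarrow{c}z^+$, called a \emph{probe}. From $q_0$, the event $\sigma_f$ followed by an auxiliary event leads to the state $z_1^+$ of any copy.

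For each automaton transition $e=(z,(\beta,\lambda,\theta),z')$, the copy has a gadget that starts in $z^+$ and generates
\begin{equation}\label{eq:faulty}
\begin{split}
&\beta\,u_e\,\lambda\,[a]\,\#\,(a\no)^*a\,\yes\\
&\qquad(c\,[b]\,a)^*c\;\#\,[a]\,\#\;(cab)^*c\,t.
\end{split}
\end{equation}
Here $u_e$ is auxiliary, the events $[a]$ are present only if $\theta=\textsf{large}$, and $[b]$ is present only if $\theta=\textsf{small}$. Gadgets with the same $z$ and $\beta$ share their first transition. Each factor $(\sigma v)^*\sigma$ is realized by a simple cycle, so its two occurrences of $\sigma$ are the same transition.

If $z'\ne z_*$, the gadget is followed by a private path $(ct)^r$ that ends in $z'^-$. If $z'=z_*$, the gadget ends in $z_1^-$. Finally, we add $t$-transitions that link all probes into the \emph{tour}
\[
z_1^-\xrightarrow{c}z_1^+\xrightarrow{t}z_2^-\xrightarrow{c}\cdots\xrightarrow{c}z_r^+\xrightarrow{t}z_*^-,
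\]
which also reads $(ct)^r$. A \emph{round} of the faulty part consists of a gadget, then its private path or the tour, and then the \emph{closing probe} from $z'^-$ to $z'^+$. The plant is deterministic, and each of its states has an outgoing transition.

\begin{mylem}\label{lem:shape}
Let $s$ be an infinite faulty fair string whose prefixes all have well-formed observations, and which does not remain in an acknowledgment forever. Then $s$ consists of infinitely many rounds, it loses all events $[a]$ and $[b]$, and its gadgets form an accepting run.
\end{mylem}

\begin{proof}
The reliable symbols of a well-formed observation repeat the pattern $\beta\lambda\#\no^*\yes\#\#t^{r+1}$. So $s$ takes $\yes$ or $\no$ at the start of a round, and takes $t$ at each state $z_j^+$ inside a tour. Hence it proceeds in rounds.

By \eqref{eq:normal}, nothing is observed between $\lambda$ and the first $\#$, between the second and third $\#$, or between two rounds. No $b$ is observed within a number. Therefore all bracketed events and all closing probes output $\varepsilon$.

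If $s$ remained in a number or a padding forever, fairness would make it output $c$ twice there, which is not well-formed. So there are infinitely many rounds, and some probe is fired infinitely often. By fairness, this probe outputs $c$ infinitely often. It can do so only in a tour, so the run enters $z_*$ infinitely often.
\end{proof}

\begin{mylem}\label{lem:eve}
If Eve has a strategy that wins every play strongly, then the instance has a uniform solution with $N=K+2$. The solution is computable if her strategy is.
\end{mylem}

\begin{proof}
Let $D$ raise an alarm exactly on the observations that are not well-formed. Then C2 holds.

The supervisor reads each observed round as a move $(\lambda,x)$ of Adam, where $x$ counts the symbols $a$ observed in the number. It always enables exactly one controllable event. At the start of a round, this is the bit chosen by Eve's strategy. In an acknowledgment, it is $\yes$ as soon as an $a$ has been observed. In all other cases it is $\no$. Every state that offers one of $\yes,\no$ offers both, so C0 holds.

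Suppose that a faulty, fair and $(K,K+2)$-sparse closed-loop string $s$ raises no alarm. Remaining in an acknowledgment forever would be an infinite outage. So Lemma~\ref{lem:shape} applies, and $s$ defines a play of Eve's strategy together with an accepted labeling.

In a round whose number $x$ is small, at least $x$ successive occurrences of $b$ are lost. Hence $x\le K$. In a round whose number $x$ is large, both events $[a]$ are lost. Between them there are exactly $x+1$ deliveries of $a$: one in the acknowledgment and $x$ in the number. The round thus contains a guard of length at most $x+1$. In almost all such rounds we get $x+1\ge K+2$, that is, $x>K$. The labeling is $K$-separating, a contradiction.
\end{proof}

\begin{mylem}\label{lem:adam}
If Adam has a winning strategy, then the instance has no solution.
\end{mylem}

\begin{proof}
Let $(S,D)$ satisfy C0 and C2. We build an infinite normal closed-loop string $s_N$ in which every $a$, $b$ and $c$ is observed. By C0, one of $\yes,\no$ is enabled at each point where \eqref{eq:normal} needs one. In round $k$, take an enabled bit $\beta_k$, and let $(\lambda_k,x_k)$ be Adam's answer. Use the letter $\lambda_k$, leave the acknowledgment as soon as $\yes$ is enabled, and use the number $a^{x_k}$ and the padding $(ab)^k$. By C2, no alarm is raised along $s_N$.

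Any run of the B\"uchi automaton on a labeling of these rounds gives, in any copy, a faulty string with the same observation. It follows the gadgets of the run, with the same numbers of iterations as $s_N$. Among its events $a,b,c$, it outputs $\varepsilon$ exactly for the bracketed events, for the closing probes, and for all but the last $c$ in each number and each padding. Its controllable events occur at the same observations as those of $s_N$, so it is closed-loop. It remains to choose the run so that this string is fair and sparse.

If $s_N$ remains in an acknowledgment forever, use any run on the blank labeling. The faulty string then has no loss and finitely many occurrences of $c$, so it is fair and sparse.

Otherwise the play is infinite and Adam wins it. Choose an accepted labeling with a gap, an accepting run on it, and the copy of an accepting state that this run visits infinitely often. Each $c$-transition of a gadget or private path outputs $c$ in every round that uses it. Each probe outputs $c$ in every tour. Hence the string is fair.

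The outages of channel $1$ have length one. The lengths of the outages of channel $2$ are small numbers, so they are bounded. A guard that begins in round $k$ either contains the padding of that round and has length at least $k$, or contains a large number and has length at least $x_k$. So the string is sparse, and C1 fails.
\end{proof}

We can now state the main result.

\begin{mythm}\label{thm:und}
The existence of a solution is undecidable, and so is the existence of a uniform solution. Neither property is recursively enumerable. This holds for instances with two single-event channels, one fair output and a state-independent output function. It also holds if $S$ and $D$ are required to be computable.
\end{mythm}

\begin{proof}
Apply the construction to the game of Lemma~\ref{lem:gap}. If $T$ tiles a torus, there is no solution by Lemma~\ref{lem:adam}. Otherwise, there is a computable uniform solution by Lemma~\ref{lem:eve}. The tile sets that tile no torus are not recursively enumerable.
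\end{proof}

\section{Decidable Cases}

\subsection{Diagnosis Game}

In round $n=0,1,\dots$ of the \emph{diagnosis game}, Eve chooses $(\gamma_n,d_n)\in\Gamma\times\{0,1\}$, and Adam chooses $\delta_n\in\Delta$. Eve's strategies are exactly the pairs $(S,D)$.

A string is \emph{compatible} with a play if its observation is $\delta_0\delta_1\cdots$ or a prefix of it, and every event executed after exactly $n$ observed symbols belongs to $\gamma_n$. A \emph{miss} is an infinite compatible string that is faulty and fair, and such that $d_n=0$ whenever it has a prefix with $n$ observed symbols. A play is \emph{sound} if:
\begin{itemize}
\item every finite compatible string with $n$ observed symbols can be followed by an event of $\gamma_n$, and is faulty if $d_n=1$;
\item there is no miss with finitely many losses.
\end{itemize}
Thus $(S,D)$ is a solution if and only if each of its plays is sound and has no sparse miss. In a sound play, a miss whose outages are all finite has infinitely many deliveries, and hence an infinite observation.

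A B\"uchi automaton that reads a play can guess a compatible string, using one finite factor per round or a final silent tail. So the existence of a compatible string with a given $\omega$-regular property is an effectively $\omega$-regular property of the play. This applies to soundness, and likewise to the winning conditions below.

\subsection{Systems without Fair Outputs}

\begin{mythm}\label{thm:nofair}
If $\Delta'=\emptyset$, then the existence of a solution is decidable for any number of channels. If a solution exists, then a finite-state uniform one can be computed.
\end{mythm}

\begin{proof}
Let Eve's objective be a sound play. Every solution wins this game. Conversely, suppose that she wins with a strategy that has $M$ states. Put $C=M|Q|$ and $N=(mK+1)C$, and suppose that one of its plays has a $(K,N)$-sparse miss.

A sufficiently late factor of $N$ events meets at most one outage of each channel, so it contains at most $mK$ losses. It therefore contains $C$ successive events without a loss. Some pair of a plant state and a strategy state repeats along these events. Repeating this cycle forever gives a miss with finitely many losses in a play of the same strategy, since fairness is vacuous. This contradicts soundness. The B\"uchi--Landweber theorem completes the proof.
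\end{proof}

\subsection{Systems with One Channel}

Let $m=1$; the case $m=0$ is covered by an empty channel. Cut a play after each round whose symbol is a delivery, and call the parts \emph{segments}. Only a last segment can be infinite. The losses of a compatible string within one segment form one outage. If successive outages lie in segments $k<k'$, then the guard between them has length $k'-k$.

Take a B\"uchi automaton for the misses with infinite observation, interleaved with Eve's moves. We contract it to an automaton $\mathcal A$ that reads one round per transition. A transition of $\mathcal A$ records the two endpoints of a path through a round, whether the path visits an accepting state, and whether it contains a loss. It has \emph{cost} $1$ if there is a loss and $0$ otherwise. We fix one representative path for each transition.

A miss with infinite observation gives an accepting run of $\mathcal A$ whose cost in each segment is at most the length of the outage there. Conversely, an accepting run expands to a miss whose outage lengths are at most a constant times these costs. In both directions, the segments of positive cost are those with an outage.

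A \emph{piece} is a run of $\mathcal A$, from any state, on a prefix of a segment. The \emph{type} of a finite piece records its first and last states, whether it makes an accepting visit, and whether its cost is positive. Extending a piece of type $\tau$ by a transition $e$ gives a type $\tau e$ that depends only on $\tau$ and $e$.

We enlarge the moves of the diagnosis game. In each round, Eve may \emph{mark} the current segment, and Adam announces a set $E_n$ of pairs $(\tau,e)$. A piece is \emph{announced} if, in each of its rounds $n$, its type so far and its next transition form a pair in $E_n$. Eve wins if one of the following holds.
\begin{enumerate}
\item[W1)] There is an infinite announced piece of infinite cost.
\item[W2)] The play is sound. Moreover, if it has infinitely many segments, then infinitely many are marked and $\mathcal A$ has no \emph{critical} run.
\end{enumerate}
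A run is critical if it is accepting, its pieces on almost all segments are announced, and almost every two successive segments of positive cost have two marked segments strictly between them. This winning condition is $\omega$-regular.

\begin{mylem}\label{lem:one-eve}
If Eve wins this game, then a uniform solution can be computed in which $N$ does not depend on $K$.
\end{mylem}

\begin{proof}
Fix a winning strategy with $M$ states. It marks one of any $M$ successive complete segments. Otherwise its state would repeat at two segment boundaries with no mark in between, and Adam would win by repeating that part forever.

We define $(S,D)$ by running this strategy and supplying the announcements ourselves. Let round $n$ lie in the $k$-th segment. Let $h(\tau)$ be the least cost of a piece of type $\tau$ on the rounds of this segment before $n$. Define $h'(\tau)$ in the same way with round $n$ included. Both values are $\infty$ when there is no such piece. Put
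\[
E_n=\{(\tau,e): h(\tau)+\mathrm{cost}(e)=h'(\tau e)\le k\},
\]
where $e$ ranges over the transitions that read round $n$ and start in the last state of $\tau$.

By induction, a finite announced piece has the least cost for its type, and this cost is at most $k$. So W1 never holds, and every play satisfies W2. Conversely, a piece in the $k$-th segment is announced if its cost is at most $k$ and is least for its type. Indeed, each of its prefixes is then cheapest for its own type.

Suppose that a play has a $(K,2M+1)$-sparse miss. By soundness, the play has infinitely many segments. Take an accepting run given by the miss. In every segment of index at least $K$, replace its piece by a cheapest piece of the same type. The new run is accepting, has positive cost in the same segments, and is announced on almost all of them. Almost every two successive segments of positive cost have $2M$ segments between them, of which two are marked. The run is critical, contradicting W2.
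\end{proof}

\begin{mylem}\label{lem:one-adam}
If Adam wins this game, then there is no solution.
\end{mylem}

\begin{proof}
Fix a winning strategy with $M$ states, and let $P$ be the number of types. In its plays, every announced piece has cost at most $MP$. Otherwise, two transitions of cost $1$ in the piece would be preceded by the same strategy state and the same type. Eve could repeat forever her moves from the first of these rounds up to, but excluding, the second. The segment would never end, and she would win by W1.

Suppose that $(S,D)$ is a solution. Let Eve play it and mark the segments whose index is a square. The play is sound and Adam wins it, so it has infinitely many segments and a critical run. The cost of this run per segment is bounded, since only finitely many of its pieces are not announced. The distances between successive squares tend to infinity. Hence the run expands to a sparse miss, a contradiction.
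\end{proof}

\begin{mythm}\label{thm:one}
If $m\le1$, then the existence of a solution is decidable for every set $\Delta'$. If a solution exists, then there is a computable uniform one in which $N$ does not depend on $K$.
\end{mythm}

\begin{proof}
Combine Lemmas~\ref{lem:one-eve} and~\ref{lem:one-adam} with the B\"uchi--Landweber theorem.
\end{proof}

\subsection{Finite-State Solutions}

Now let $m$ and $\Delta'$ be arbitrary. Against a finite-state pair, a long outage can be shortened by removing a cycle. This may also shorten a guard of another channel, as it would in \eqref{eq:faulty}. We therefore single out parts of a guard whose size survives such removals.

Let $J$ be a nonempty set of channels. A \emph{$J$-block} is a factor with a delivery on every channel of $J$. For a finite factor $v$, let $\nu_J(v)$ be the largest number of $J$-blocks into which $v$ can be cut, or $0$ if there is no such cutting. A \emph{$J$-window} is a finite factor $v$ with no loss on any channel outside $J$. Its \emph{size} is $\nu_J(v)$. A \emph{window of a guard} of channel $i$ is a $J$-window inside the guard with $i\in J$.

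An infinite string is \emph{spaced} if all its outages are finite and, for every $n$, almost all its guards have a window of size at least $n$.

\begin{mylem}\label{lem:window}
For all $K$ and $n\ge1$ there is an $N$ such that, in a string whose outages have length at most $K$, every guard of length at least $N$ has a window of size at least $n$.
\end{mylem}

\begin{proof}
Put $n_m=n$ and $n_k=m\,n_{k+1}(mK+1)n$ for $k<m$. We show by downward induction on $k=|J|$ that a factor $v$ with $\nu_J(v)\ge n_k$ contains a $J'$-window of size at least $n$ for some $J'\supseteq J$. For $k=m$, the factor $v$ itself is one.

For $k<m$, cut $v$ into $m\,n_{k+1}$ parts, each with $\nu_J\ge(mK+1)n$. If every part has a delivery outside $J$, then $\nu_{J\cup\{j\}}(v)\ge n_{k+1}$ for some $j\notin J$, and the induction hypothesis applies. Otherwise some part has no delivery outside $J$, and hence at most $mK$ losses outside $J$. Cut it into $mK+1$ factors with $\nu_J\ge n$. One of these is a $J$-window.

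The lemma follows with $J=\{i\}$ and $N=n_1$.
\end{proof}

\begin{mylem}\label{lem:cut}
An $\omega$-regular set of strings that contains a spaced string also contains a sparse string.
\end{mylem}

\begin{proof}
Let $s$ be a spaced string in the set. In each guard, select a window of largest size and cut it into that many blocks. This size is positive, since a single delivery is a window. Record the selected windows, their sets $J$ and their block boundaries on one extra track per channel.

A deterministic finite automaton checks that the records are valid: every guard contains a selected window, the windows on track $i$ have $i\in J$ and no loss on $i$ or outside $J$, and their blocks are $J$-blocks. For each track, its state tells whether a window is open and, if so, gives $J$ and the channels with a delivery in the current block. Take the product of this automaton with a B\"uchi automaton for the given set.

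Write the annotated string as $uv_1v_2\cdots$, where $u$ leads to an accepting product state and each nonempty $v_k$ leads back to it. We may assume that every channel either has no loss after $u$ or has a delivery in each $v_k$. To each position of $v_k$, attach its product state and the set of channels with a delivery so far in $v_k$. Let $C$ be the number of possible attached values.

Suppose that $v_k$ has more than $C$ losses on a channel $j$ with no delivery on $j$ between them. Then the positions just after two of these losses carry the same value. Remove the factor between those positions. This preserves the run, the validity of the records, and the set of channels with a delivery in $v_k$.

We claim that each selected window either disappears entirely or keeps its number of blocks. On a given track, a window is open at both cut positions or at neither, and in the latter case the claim is clear. In the former case, the window open at the first position contains a loss on $j$, so $j\in J$. Suppose that its current block ends inside the removed factor. That factor has no delivery on $j$. So the block has a delivery on $j$ before the first position, while the block open at the second position has none so far. This contradicts the equality of the states. Hence the removed factor lies within one block, and the claim follows.

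Repeat such removals in each $v_k$ until none is possible. The resulting string is still accepted. Its outages that begin after $u$ have length at most $2C$, and the finitely many others are finite. Each of its guards contains a selected window, and is at least as long as the number of blocks of that window. Distinct guards contain distinct windows. For every $n$, almost all selected windows have at least $n$ blocks, so the string is sparse.
\end{proof}

\begin{mythm}\label{thm:fs}
For any number of channels and any set $\Delta'$, the existence of a finite-state solution is decidable. If one exists, then a finite-state uniform solution can be computed.
\end{mythm}

\begin{proof}
In the diagnosis game, let Eve also mark each round with any collection of nonempty sets $J$. She wins if all of the following hold.
\begin{enumerate}
\item[F1)] The play is sound.
\item[F2)] For each $J$, if every channel of $J$ has infinitely many deliveries, then infinitely many rounds are marked $J$.
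\item[F3)] There is no miss with finite outages in which almost every guard has, for some $J$, a $J$-window containing the symbols of two rounds marked $J$.
\end{enumerate}
This condition is $\omega$-regular. We show that Eve wins if and only if a finite-state solution exists.

Suppose that she wins with a strategy that has $M$ states. A factor of the observation with $\nu_J\ge M$ contains a round marked $J$. Otherwise Adam could repeat an unmarked cycle of $J$-blocks forever, violating F2. So a $J$-window of size at least $2M$ contains two such rounds. Given $K$, choose $N$ by Lemma~\ref{lem:window} with $n=2M$. By F3, no play has a $(K,N)$-sparse miss. Forgetting the marks gives a finite-state uniform solution.

Conversely, let $(S,D)$ be a finite-state solution, and let Eve play it. For each $J$, she marks the first round. After the $k$-th mark $J$, she places the next one as soon as the symbols since that mark satisfy $\nu_J\ge k$. Then F1 and F2 hold. A miss that violates F3 is spaced, because distinct guards of a channel contain distinct rounds. The faulty fair closed-loop strings that raise no alarm form an $\omega$-regular set, since $(S,D)$ is finite-state. By Lemma~\ref{lem:cut}, this set would contain a sparse string, contradicting C1. So Eve wins.

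The B\"uchi--Landweber theorem now gives both assertions.
\end{proof}

\begin{remark}
Theorems~\ref{thm:und} and~\ref{thm:fs} together imply that some solvable instances have no finite-state solution. Control is also essential for Theorem~\ref{thm:und}. If $\Sigma_c=\emptyset$ and a solution exists, then raising an alarm exactly when no normal string explains the observation is also a solution. This diagnoser is finite-state, so Theorem~\ref{thm:fs} decides the passive problem.
\end{remark}

\section{Conclusion}

We studied active diagnosis under output fairness when channel outages are sparse and their bound is unknown. With unrestricted memory, the problem is undecidable for two channels and one fair output, and it becomes decidable when either number is lowered. The existence of a finite-state solution is always decidable. The game behind the lower bound also shows that Church's synthesis problem is undecidable for $\omega BS$-regular conditions. We have not determined the exact complexity of the decidable cases. The reduction uses the interaction of two players, so it does not settle the universality problem for $\omega BS$-automata.

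\end{document}
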